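# Optimal Online Meta-Learning without Task Boundary Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta-learner often receives a stream in which nobody marks where one task ends and the next begins. For adaptation maps that contract by a factor $\rho$, Sow, Lin, Liang and Zhang proved that detecting the boundaries yields an expected task-averaged regret of order $(\sigma_*^2+\log T/T)/(1-\rho^2)$ plus a detection term. Here $\sigma_*^2$ is the variance of the $T$ task optima. Their theorem needs a loss gap between tasks, support sets that grow with the horizon, and access to each task optimum. We remove all three requirements. Our deterministic algorithm clips the displacement of the model at every dyadic time scale, takes one adaptation step per round, and has $\rho$ as its only parameter. On every stream its task-averaged regret is $O\big(L\rho^2(\sigma_*^2+D^2/T)/(1-\rho^2)\big)$, where $L$ is the smoothness constant and $D$ is the initial distance to the mean optimum. The guarantee extends to shifting task distributions. We also prove a lower bound that matches it up to an absolute constant, even for algorithms that are told the boundaries.

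## 1 Introduction

A learner that works through many related tasks should become quicker at each new one. Online meta-learning [2] formalizes this goal. The agent keeps a *meta model* that summarizes past tasks and adapts it into a *task model* for the current data. When the task boundaries are visible, the agent restarts from the meta model at each boundary, and its regret per task is governed by the spread of the task optima [3, 4].

With hidden boundaries there are two natural options. The first is to detect them. Sow et al. [1] take this route with their algorithm LEEDS. They obtain the leading term $\sigma_*^2/(1-\rho^2)$, provided that the tasks are well separated and the support sets are large enough to make every detection correct with high probability. The second option is never to restart. This needs no separation, but its leading term is $\sigma_*^2/(1-\rho)^2$ [10], which is larger by a factor of order $1/(1-\rho)$.

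This leaves two questions. (1) *Can the smaller rate be attained with no assumption that makes the boundaries detectable?* (2) *Can the meta model be learned without seeing the task optima?* The analysis in [1] updates the meta model with these optima, which, as its authors note, are rarely available.

We answer both questions affirmatively, through three contributions.

(1) (**Algorithm without detection**) We propose DYadic Clipping in Epochs (DYCE). It evaluates one adaptation map per round, stores no data, and keeps $O(1+\log\frac1{1-\rho})$ model vectors.

(2) (**Stronger guarantee under fewer assumptions**) The bound for DYCE holds on every stream and has neither a detection term nor a factor $\log T$. Under distribution shift, the global variance is replaced by the variance around any moving reference sequence, plus the cost of moving. Up to an absolute constant, this one bound is at least as good as both bounds above.

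(3) (**Optimality**) Every term of the bound is necessary, even for randomized algorithms that know the boundaries. Hiding the boundaries therefore changes the minimax regret by at most a constant factor. We also show that no constant damping of the updates attains this rate.

**Related Work: Online meta-learning.** Task-averaged regret, and its analysis against moving reference sequences, are due to Khodak et al. [3, 4]. Later bounds cover shifting environments [5] and non-convex losses [6]. All of these works are given the division into tasks. Methods for unsegmented streams include [7, 8]. The closest result is the main theorem of [1], which we recall in Section 4.

**Tracking.** Contractive updates track moving optima [9]. Hadiji et al. [10, Theorems 2.1 and 2.2] bound the cumulative squared error by $(1-\rho)^{-2}$ times the squared path length, plus an initial term. They also show that this factor cannot be improved uniformly over contractive algorithms. The same factor appears in stochastic tracking of affine fixed points [11]. Projection onto a known set containing all comparators is a classical way to limit the cost of a switch [12], but that cost then depends on the size of the set and not on the variance. Gafni et al. [13] avoid detectability assumptions in a different problem, noisy mean tracking, where each change costs a logarithmic amount.

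**Techniques.** Pulling a model back toward an earlier one underlies Reptile [14] and Lookahead [15], and Multilayer Lookahead [16] nests this operation. The identity that measures the resulting gain is standard for averaged fixed-point iterations [17]. We borrow dyadic covers from strongly adaptive learning [18], and the doubling of a radius from trust-region methods. Our contribution is to choose the pull-backs so that the trajectory has bounded quadratic variation over all partitions, and to calibrate the radius from the fraction of updates that survive. The lower bound uses hidden random directions as in [19]. Lower bounds for a single contraction appear in [20].

## 2 Background and Problem Formulation

**Background.** Models are points of a Euclidean space. There are $T$ tasks. Task $t$ occupies $K_t\ge1$ consecutive rounds and has a comparator $\phi_t^*$. Let $R=\sum_tK_t$, let $t(r)$ be the task of round $r$, and put $u_r=\phi^*_{t(r)}$.

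In round $r$ the support set defines an adaptation map $U_r$, such as a gradient step, and the query set defines a loss $f_r$. The agent selects a starting point $x_r$, computes $\phi_r=U_r(x_r)$, and pays $f_r(\phi_r)$. Its task-averaged regret (TAR) is
$$
\mathbf R_{\rm avg}=\frac1T\sum_{r=1}^R\big(f_r(\phi_r)-f_r(u_r)\big).
$$
We write $\phi^*=\frac1T\sum_t\phi_t^*$ and $\sigma_*^2=\frac1T\sum_t\|\phi_t^*-\phi^*\|^2$.

**Unsegmented and non-stationary streams.** The agent starts from a pre-trained meta model $\theta_1$. It is not given $T$, $R$, the boundaries or the comparators.

To describe distribution shift, we use an arbitrary *reference sequence* $\psi=(\psi_1,\dots,\psi_T)$. For example, $\psi_t$ may be the center of the domain from which task $t$ is drawn. Define
$$
\sigma_\psi^2=\frac1T\sum_{t=1}^T\|\phi_t^*-\psi_t\|^2,\qquad D_\psi=\|\theta_1-\psi_1\|,\qquad P_\psi=\sum_{t=1}^{T-1}\|\psi_{t+1}-\psi_t\|^2 .
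$$
The reference sequence appears only in the analysis.

## 3 Proposed Algorithm without Boundary Detection

Let $n$ be the smallest power of two with $n\ge1/(1-\rho^2)$. Then $n<2/(1-\rho^2)$.

**Clipping at every time scale.** Suppose we measure progress over $m$ rounds by the squared distance to a common center $c$. Each task then contributes an error, namely the inner product of $\phi_t^*-c$ with the displacement made during that task. If every stretch of $k$ rounds has displacement $O(\Delta\sqrt{k/m})$, the Cauchy–Schwarz inequality bounds the total error by $O\big(\Delta(\sum_t\|\phi_t^*-c\|^2)^{1/2}\big)$, wherever the boundaries lie. The following routine enforces this property.

> **Routine** $\mathrm{Block}(x,m,\Delta)$, where $m$ is a power of two. It uses the next $m$ rounds.
>
> 1. If $m=1$, play one round with $x_r=x$, and set $(y,\tilde w,\tilde p)=(\phi_r,1,x)$.
> 2. If $m>1$, compute $(y_1,w_1,p_1)=\mathrm{Block}(x,m/2,\Delta/\sqrt2)$ and then $(y,w_2,p_2)=\mathrm{Block}(y_1,m/2,\Delta/\sqrt2)$. Set $\tilde w=(w_1+w_2)/2$ and $\tilde p=(p_1+p_2)/2$.
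> 3. Set $a=1$ if $\|y-x\|\le\Delta$, and $a=\Delta/\|y-x\|$ otherwise.
> 4. Return $(x^+,w,p)=\big(x+a(y-x),\ a\tilde w,\ a\tilde p\big)$.

The number $w\in[0,1]$ is the fraction of the updates that survives clipping, and $p$ is the correspondingly weighted sum of starting points. Clipping discards some progress. However, it acts only when $x$ and $y$ are far apart, and averaging two distant points brings a compensating gain in squared distance.

**Update of the radius and the meta model.** The right radius is comparable to the unknown distance between the meta model and the current comparators. DYCE estimates it with probes of doubling length, whose total length is $O(n)$.

> **Algorithm 1 (DYCE).** For epochs $j=1,2,\dots$, until the stream ends:
>
> 1. Play one round with $x_r=\theta_j$, and set $\Delta=\|\phi_r-\theta_j\|$.
> 2. For $m=1,2,4,\dots,n$, run $\mathrm{Block}(\theta_j,m,\Delta)$, and double $\Delta$ if the returned $w$ is below $1/2$.
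> 3. Compute $(x^+,w,p)=\mathrm{Block}(\theta_j,4n,18\Delta)$, and set $\theta_{j+1}=p+(1-w)\theta_j$.

Each epoch lasts $1+(2n-1)+4n=6n$ rounds. All rounds, including the probes, count toward the regret.

**Memory and computation.** The recursion has $\log_2n+3$ levels, each holding a constant number of vectors. Apart from the adaptation step, a round costs an amortized constant number of vector operations.

## 4 Theoretical Results

**Assumption 4.1.** For a known $\rho\in(0,1)$, we have $\|U_r(x)-u_r\|\le\rho\|x-u_r\|$ for all $r$ and $x$.

**Assumption 4.2.** Each $f_r$ is $L$-smooth and is minimized at $u_r$.

Sow et al. assume that $U_r$ fixes $u_r$ and is $\rho$-Lipschitz, which implies the inequality in Assumption 4.1. They also make Assumption 4.2. Neither work assumes convexity.

Their theorem needs more. The per-example loss must lie in $[0,M]$. Its mean must be at most $\ell_m$ for a model adapted to the current distribution, and at least $\ell_p$ for a model adapted to another one. With support sets of size $c\log R$, and with $\phi_t^*$ used in the meta update, they prove
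$$
\mathbb E[\mathbf R_{\rm avg}]=O\left(\frac{\sigma_*^2+\frac{\log T}{T}}{1-\rho^2}+R^{\,2-c(\ell_p-\ell_m)^2/(2M^2)}\right).\tag{1}
$$

We use none of these additional conditions. Let $\kappa_\psi$ be the largest number of changes of the reference sequence that take effect within any $6n$ consecutive rounds.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, on every stream and simultaneously for all reference sequences $\psi$, DYCE satisfies*
$$
\mathbf R_{\rm avg}\le C\,\frac{L\rho^2}{1-\rho^2}\left(\sigma_\psi^2+\frac{D_\psi^2+\kappa_\psi P_\psi}{T}\right),\tag{2}
$$
*where $C$ is an absolute constant. In particular, the choice $\psi_t\equiv\phi^*$ gives*
$$
\mathbf R_{\rm avg}\le C\,\frac{L\rho^2}{1-\rho^2}\left(\sigma_*^2+\frac{\|\theta_1-\phi^*\|^2}{T}\right).\tag{3}
$$

In (1), similar tasks reduce the first term but enlarge the second. Bound (3) shows that this trade-off is avoidable. It holds at any support size for which Assumption 4.1 holds, and for arbitrary task lengths.

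Two other choices of $\psi$ are useful.

- *Domain shifts.* Suppose each visit to a domain lasts at least $6n$ rounds, and let $\psi_t$ be the mean comparator of the current visit. Then $\kappa_\psi\le1$. The regret involves only the within-domain variance and one squared jump per shift, and these can be far smaller than $\sigma_*^2$.
- *Gradual drift.* Take $\psi_t=\phi_t^*$. Since $\kappa_\psi\le 6n<12/(1-\rho^2)$, bound (2) recovers the squared path length rate of [10].

For the lower bound we consider a wider class of agents. A *one-step algorithm* may be randomized and is told all task boundaries. In round $r$ it selects $x_r$ and sees $U_r(x_r)$, together with the Jacobian there if it exists. It then outputs any model $\phi_r$ and sees $f_r(\phi_r)$ and $\nabla f_r(\phi_r)$.

**Theorem 4.4.** *Let $\rho\in(0,1)$, $L>0$, $T\ge2$ and $\sigma,D,P\ge0$. Let $\kappa$ be an integer with $1\le\kappa\le\min\{T-1,\,1/(1-\rho^2)\}$. In sufficiently high dimension, for every one-step algorithm there are a stream and a reference sequence $\psi$ with the following properties. Assumptions 4.1 and 4.2 hold with $\rho$-Lipschitz maps, $\psi$ changes at most $\kappa$ times, $\sigma_\psi\le\sigma$, $D_\psi\le D$, $P_\psi\le P$, and*
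$$
\mathbb E[\mathbf R_{\rm avg}]\ge\frac1{35}\,\frac{L\rho^2}{1-\rho^2}\left(\sigma^2+\frac{D^2+\kappa P}{T}\right).
$$
*If $P=0$, one can take $\psi_t\equiv\phi^*$, and the bound holds even if $\phi_t^*$ is revealed when task $t$ ends.*

Thus (2) and (3) are the dimension-free minimax rates under these assumptions. The next result shows that a single damping parameter cannot replace clipping at many scales.

**Proposition 4.5.** *Let $1-\rho^2\le42^{-2}$ and $\eta\in(0,1]$, and consider the rule $x_{r+1}=(1-\eta)x_r+\eta\phi_r$ with $x_1=0$. There is a stream in the plane, satisfying Assumptions 4.1 and 4.2 with $\|\phi_t^*\|=1$ for all $t$, on which*
$$
\liminf_{T\to\infty}\mathbf R_{\rm avg}\ge \frac{L}{100\,(1-\rho^2)^{3/2}} .
$$
*For $\eta=1$, there is such a stream with limit $2L\rho^2/(1-\rho)^2$.*

Finally, the maps within a task need not share a fixed point.

**Proposition 4.6.** *Suppose Assumption 4.2 holds, and Assumption 4.1 holds with $u_r+\zeta_r$ in place of $u_r$, for arbitrary vectors $\zeta_r$. Then the TAR of DYCE is at most an absolute constant times the sum of the right side of (2) and $\frac{L}{(1-\rho^2)T}\sum_r\|\zeta_r\|^2$.*

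## 5 Conclusions

We determined the minimax task-averaged regret of online meta-learning with contractive adaptation, up to an absolute constant. It is attained without detecting boundaries and without observing task optima. The result concerns rates: our proof gives $C=8\cdot10^6$, which we have not optimized, and we report no experiments. Whether the same rate is attainable without a known contraction bound $\rho<1$ remains open.

## References

[1] D. Sow, S. Lin, Y. Liang, J. Zhang. Algorithm design for online meta-learning with task boundary detection. CPAL, 2024. arXiv:2302.00857.

[2] C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.

[3] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

[4] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[5] Q. Chen, C. Shui, L. Han, M. Marchand. On the stability-plasticity dilemma in continual meta-learning: theory and algorithm. NeurIPS, 2023.

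[6] J. Guan, H. Xiong. Improved regret bounds for non-convex online-within-online meta learning. ICLR, 2024.

[7] J. Harrison, A. Sharma, C. Finn, M. Pavone. Continuous meta-learning without tasks. NeurIPS, 2020.

[8] J. Rajasegaran, C. Finn, S. Levine. Fully online meta-learning without task boundaries. arXiv:2202.00263.

[9] A. Mokhtari, S. Shahrampour, A. Jadbabaie, A. Ribeiro. Online optimization in dynamic environments: improved regret rates for strongly convex problems. CDC, 2016.

[10] H. Hadiji, S. Sachs, C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.

[11] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[12] M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[13] T. Gafni, G. Iyengar, A. Zeevi. The cost of learning under multiple change points. ICML, 2026. arXiv:2602.11406.

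[14] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999.

[15] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[16] D. Pushkin, L. Barba. Multilayer Lookahead: a nested version of Lookahead. arXiv:2110.14254.

[17] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[18] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

---

# Supplementary Material

- Appendix A proves Theorem 4.3.
- Appendix B proves Theorem 4.4.
- Appendix C proves Propositions 4.5 and 4.6.

## A Proof of Theorem 4.3

Since $\nabla f_r(u_r)=0$, the two assumptions give
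$$
f_r(\phi_r)-f_r(u_r)\le\tfrac L2\|\phi_r-u_r\|^2\le\tfrac{L\rho^2}2\|x_r-u_r\|^2.\tag{4}
$$
It therefore suffices to bound $\sum_r\|x_r-u_r\|^2$. We extend the last task with constant maps $U_r\equiv\phi_T^*$, so that the last epoch is complete and is followed by one more round. This does not affect the first $R$ rounds.

Put $g_r=\phi_r-x_r$ and $q_r(c)=\|x_r-c\|^2-\|\phi_r-c\|^2$. The function $q_r$ is affine with gradient $2g_r$. As $1-\rho^2\ge1/n$, Assumption 4.1 yields
$$
q_r(c)=q_r(u_r)-2\langle g_r,u_r-c\rangle\ge\tfrac1n\|x_r-u_r\|^2-2\langle g_r,u_r-c\rangle.\tag{5}
$$

### A.1 One block

Consider a call $(x^+,w,p)=\mathrm{Block}(x,m,\Delta)$ on a set of rounds $B$. For $r\in B$, let $\lambda_r\in[0,1]$ be the product of the factors $a$ of this call and of all its recursive subcalls that contain $r$. Induction on $m$ gives
$$
x^+-x=\sum_{r\in B}\lambda_rg_r,\qquad w=\frac1m\sum_{r\in B}\lambda_r,\qquad p=\frac1m\sum_{r\in B}\lambda_rx_r .
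$$

**Lemma A.1.** *For every interval $I\subseteq B$ and every point $c$,*
$$
\Big\|\sum_{r\in I}\lambda_rg_r\Big\|\le\frac72\,\Delta\sqrt{|I|/m},\tag{6}
$$
$$
\|x^+-c\|^2+(1-w)\Delta^2+\sum_{r\in B}\lambda_rq_r(c)\le\|x-c\|^2.\tag{7}
$$

*Proof.* Call $J\subseteq B$ dyadic if it is $B$ or the set of rounds of a subcall. For such $J$, the sum $\sum_{r\in J}\lambda_rg_r$ is the displacement returned by that call, multiplied by factors in $[0,1]$. Its norm is thus at most the radius of that call, which is $\Delta\sqrt{|J|/m}$.

If $|I|>1$, cut $I$ at the midpoint of the smallest dyadic interval containing it. One piece is a suffix of a dyadic interval and the other is a prefix of one. Each piece is therefore a disjoint union of dyadic intervals of distinct lengths.

If distinct powers of two sum to $k$, their square roots sum to at most $(1+\sqrt2)\sqrt k$. Indeed, the largest of them, $b$, satisfies $k<2b$, so
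$$
\sqrt k-\sqrt{k-b}=\frac{b}{\sqrt k+\sqrt{k-b}}\ge\frac{\sqrt b}{1+\sqrt2},
$$
and the claim follows by induction. For two pieces of lengths $k_1+k_2=|I|$, we have $(1+\sqrt2)(\sqrt{k_1}+\sqrt{k_2})\le(2+\sqrt2)\sqrt{|I|}$. This proves (6).

We prove (7) by induction on $m$. Let $\tilde\lambda_r$ be the weights before the final clipping, so that $\lambda_r=a\tilde\lambda_r$. Then
$$
\|y-c\|^2+(1-\tilde w)\Delta^2+\sum_{r\in B}\tilde\lambda_rq_r(c)\le\|x-c\|^2 .
$$
For $m=1$ this is an equality. For $m>1$ it is the sum of (7) over the two halves, each of which has squared radius $\Delta^2/2$. Next,
$$
\|x^+-c\|^2=(1-a)\|x-c\|^2+a\|y-c\|^2-a(1-a)\|y-x\|^2 .
$$
If $a<1$, then $a\|y-x\|^2=\Delta\|y-x\|\ge\Delta^2$. So $a(1-a)\|y-x\|^2\ge(1-a)\Delta^2$ in every case, and
$$
\|x^+-c\|^2\le\|x-c\|^2-\sum_{r\in B}\lambda_rq_r(c)-\big(a(1-\tilde w)+1-a\big)\Delta^2 .
$$
The last bracket equals $1-w$. ∎

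Call a pair $(c,v)$ *admissible* for an epoch if two conditions hold.

- **(A1)** $\|u_r-c\|\le v$ for every round of the epoch and for the round following it.
- **(A2)** Every call of Block in the epoch, at any depth, satisfies $\sum_{r\in B}\lambda_r\langle g_r,u_r-c\rangle\le\frac72\Delta v$ with its own rounds, weights and radius.

**Lemma A.2.** *If $(c,v)$ is admissible, then every call in the epoch satisfies*
$$
\|x^+-c\|^2+(1-w)\Delta^2+\frac1n\sum_{r\in B}\lambda_r\|x_r-u_r\|^2\le\|x-c\|^2+7\Delta v,\tag{8}
$$
*and for every $r\in B$,*
$$
\|x_r-x\|\le\tfrac52\Delta,\qquad\|x_r-c\|^2\le\|x-c\|^2+17\Delta v.\tag{9}
$$

*Proof.* Inequality (8) follows from (5), (7) and (A2).

The point $x_r$ is reached from $x$ through a chain of completed subcalls, at most one at each depth $i\ge1$. Their radii sum to at most $\Delta\sum_{i\ge1}2^{-i/2}=(1+\sqrt2)\Delta$. A subcall of radius $\delta$ moves its input by at most $\delta$. By (8), it increases the squared distance to $c$ by at most $7\delta v$. Summing along the chain gives (9). ∎

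### A.2 One epoch

Fix an epoch $j$ and an admissible pair $(c,v)$, and put $d=\|\theta_j-c\|$.

**Lemma A.3.** *At the end of step 2 of Algorithm 1, $\Delta\le3d+28v$ and $d\le9\Delta+4v$.*

*Proof.* After step 1 we have $\Delta\le(1+\rho)\|\theta_j-u_r\|\le2(d+v)$. If a probe returns $w<1/2$, then (8) gives $\Delta^2/2\le d^2+7\Delta v$, and hence $\Delta\le\sqrt2d+14v$. The doubled radius is then at most $3d+28v$. This proves the first inequality.

For the second, we show that after the probe of length $m$ and its update,
$$
d\le 9n\Delta/m+4v.\tag{10}
$$
After step 1 we have $\Delta\ge(1-\rho)\|\theta_j-u_r\|\ge(d-v)/(2n)$, so (10) holds with $m=1/2$. If a probe doubles $\Delta$, then $\Delta/m$ keeps its previous value and (10) persists.

It remains to treat a probe with $w\ge1/2$. Put $b=n\Delta/m\ge\Delta$ and $z=d-v-\frac52b$. If $z\le0$, then (10) holds. Otherwise, (9) and (A1) give $\|x_r-u_r\|\ge z$ throughout the probe. Since $\|x^+-\theta_j\|\le\Delta$, we also have $d^2-\|x^+-c\|^2\le2d\Delta$. Now (8) yields $\frac m{2n}z^2\le2d\Delta+7\Delta v$, that is,
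$$
z^2\le4bd+14bv=4bz+10b^2+18bv .
$$
Thus $(z-2b)^2\le14b^2+18bv\le(4b+3v)^2$. It follows that $z\le6b+3v$ and $d\le\frac{17}2b+4v$, which proves (10). Taking $m=n$ finishes the proof. ∎

**Lemma A.4.** *We have $\|\theta_{j+1}-c\|\le d/2+99v$. Every round of the epoch satisfies $\|x_r-u_r\|\le d+460v$.*

*Proof.* Let $\Delta'=18\Delta$ be the radius used in step 3. By Lemma A.3,
$$
d\le\Delta'/2+4v,\qquad\Delta'\le54d+504v .
$$
Apply (8) to this call, which has $m=4n$, and divide by four:
$$
\sum_{r\in B}\frac{\lambda_r}m\|x_r-u_r\|^2+(1-w)\Big(\frac{\Delta'}2\Big)^2\le\frac{d^2+378dv+3528v^2}4\le\frac{(d+189v)^2}4 .
$$
The numbers $\lambda_r/m$ and $1-w$ are nonnegative and sum to one, and $\theta_{j+1}=\sum_r\frac{\lambda_r}mx_r+(1-w)\theta_j$. The triangle inequality, (A1) and Jensen's inequality give
$$
\|\theta_{j+1}-c\|\le\sum_{r\in B}\frac{\lambda_r}m\|x_r-u_r\|+(1-w)\frac{\Delta'}2+4v\le\frac{d+189v}2+4v\le\frac d2+99v .
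$$

The first round of the epoch uses $x_r=\theta_j$. Every outermost call starts at $\theta_j$ with radius at most $\Delta'$. By (9),
$$
\|x_r-c\|^2\le d^2+17(54d+504v)v\le(d+459v)^2 .
$$
The second claim now follows from (A1). ∎

### A.3 Summing over epochs

Let $r_j$ be the first round of epoch $j$. Suppose $(c_j,v_j)$ is admissible for that epoch, and put $h_j=\|\theta_j-u_{r_j}\|$. By (A1), $\|\theta_j-c_j\|\le h_j+v_j$ and $h_{j+1}\le\|\theta_{j+1}-c_j\|+v_j$. Lemma A.4 therefore gives
$$
h_{j+1}\le\tfrac12h_j+101v_j,\qquad\|x_r-u_r\|\le h_j+461v_j\quad\text{for $r$ in epoch }j .
$$
Write $\|h\|_2$ and $\|v\|_2$ for the Euclidean norms of these sequences over all epochs. The first inequality implies $\|h\|_2\le h_1+\frac12\|h\|_2+101\|v\|_2$, so $\|h\|_2\le2h_1+202\|v\|_2$. The second then gives
$$
\sum_r\|x_r-u_r\|^2\le6n\big(2h_1+663\|v\|_2\big)^2.\tag{11}
$$

We now construct admissible pairs. Put $s=t(r_j)$ and $s'=t(r_{j+1})$. If $s=s'$, the pair $(\phi_s^*,0)$ is admissible, and we set $\alpha_j=\beta_j=0$. If $s<s'$, take $c_j=\psi_{s'}$ and $v_j=\alpha_j+\beta_j$, where
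$$
\alpha_j^2=\sum_{t=s}^{s'}\|\phi_t^*-\psi_t\|^2,\qquad\beta_j=\sum_{t=s}^{s'-1}\|\psi_{t+1}-\psi_t\| .
$$
Condition (A1) follows from the decomposition
$$
u_r-c_j=(\phi^*_{t(r)}-\psi_{t(r)})+\sum_{t=t(r)}^{s'-1}(\psi_t-\psi_{t+1}).
$$
For (A2), fix a call and write $G(I)=\sum_{r\in I}\lambda_rg_r$. The sets $I_t=\{r\in B:t(r)=t\}$ and $I_{\le t}=\{r\in B:t(r)\le t\}$ are intervals, and $\sum_t|I_t|=m$. By (6) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\sum_{r\in B}\lambda_r\langle g_r,u_r-c_j\rangle
&=\sum_{t=s}^{s'}\langle G(I_t),\phi_t^*-\psi_t\rangle+\sum_{t=s}^{s'-1}\langle G(I_{\le t}),\psi_t-\psi_{t+1}\rangle\\
&\le\tfrac72\Delta\Big(\sum_{t=s}^{s'}\sqrt{|I_t|/m}\;\|\phi_t^*-\psi_t\|+\beta_j\Big)\le\tfrac72\Delta v_j .
\end{aligned}
$$

A task lies in at most two of the ranges $[s,s']$ with $s<s'$, however long it lasts. Hence $\sum_j\alpha_j^2\le2T\sigma_\psi^2$. Each $\beta_j$ has at most $\kappa_\psi$ nonzero terms, and different epochs use different terms. Hence $\sum_j\beta_j^2\le\kappa_\psi P_\psi$. Consequently,
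$$
\|v\|_2\le\sqrt{2T}\,\sigma_\psi+\sqrt{\kappa_\psi P_\psi},\qquad h_1\le D_\psi+\sqrt T\sigma_\psi .
$$
Combining (4), (11) and $n<2/(1-\rho^2)$, we obtain
$$
T\,\mathbf R_{\rm avg}\le\frac{6L\rho^2}{1-\rho^2}\Big(2D_\psi+940\sqrt T\sigma_\psi+663\sqrt{\kappa_\psi P_\psi}\Big)^2 .
$$
Since $6(2^2+940^2+663^2)<8\cdot10^6$, the Cauchy–Schwarz inequality gives (2). ∎

## B Proof of Theorem 4.4

By translation, assume $\theta_1=0$.

**Lemma B.1.** *Let $H>0$ and let $\kappa\ge1$ be an integer. In sufficiently high dimension there is a random segment of $\kappa$ tasks with comparators $u/\kappa,2u/\kappa,\dots,u$, where $\|u\|=H$, that satisfies Assumptions 4.1 and 4.2 with $\rho$-Lipschitz maps. Every one-step algorithm whose prior history is independent of the segment incurs expected total regret at least $\frac{L\rho^{2\kappa}H^2}{5(1-\rho^2)}$ on it.*

*Proof.* Fix $\gamma\in(0,1)$ and integers $N\ge\kappa$ and $Q\ge1$, and put $\tau=\gamma\rho$. Let $\xi_1,\dots,\xi_{N+1}$ be independent uniform unit vectors in mutually orthogonal subspaces of dimension $Q$. Define
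$$
u=H\Big(\sqrt{1-\tau^2}\sum_{i=1}^N\tau^{i-1}\xi_i+\tau^N\xi_{N+1}\Big).
$$
Let $u_{\le k}$ be the component of $u$ in the first $k$ subspaces, and let $u_{>k}=u-u_{\le k}$. Then $\|u_{>k}\|=H\tau^k$ for $0\le k\le N$.

The segment has rounds $k=1,\dots,N$. The comparator of round $k$ is $s_ku$, where $s_k=\min\{k/\kappa,1\}$. With $\delta_k=\gamma s_kH\tau^k$, set
$$
U_k(x)=s_ku-\min\Big\{1,\frac{\rho\|x-s_ku\|}{s_kH\tau^k}\Big\}\,s_ku_{>k},
$$
$$
f_k(x)=L\int_0^{\|x-s_ku\|}\max\big\{0,\min\{z,\delta_k-z\}\big\}\,dz .
$$
The map $U_k$ is $\rho$-Lipschitz and fixes $s_ku$. The loss $f_k$ attains its minimum, zero, at $s_ku$. Its gradient is continuous, and away from two spheres its Hessian has eigenvalues in $[-L,L]$. So $f_k$ is $L$-smooth. Moreover:

- $U_k$ equals the constant $s_ku_{\le k}$ on the open set $\|x-s_ku\|>\gamma s_k\|u_{>k-1}\|$.
- $f_k$ equals the constant $L\delta_k^2/4$ on the open set $\|x-s_ku\|>\gamma s_k\|u_{>k}\|$.

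Consider a simulated run, with the same internal randomness, in which the algorithm always receives these constants and zero derivatives. In this run $(x_k,u_{\le k-1})$ is independent of $u_{>k-1}$, and $(\phi_k,u_{\le k})$ is independent of $u_{>k}$.

Let $X$ be a random point such that $(X,u_{\le i})$ is independent of $u_{>i}$, and put $Y=X/s_k-u_{\le i}$. If $\|X-s_ku\|\le\gamma s_k\|u_{>i}\|$, then $\|Y-u_{>i}\|\le\gamma\|u_{>i}\|$. This forces $Y\ne0$ and
$$
\langle Y/\|Y\|,u_{>i}\rangle^2\ge(1-\gamma^2)\|u_{>i}\|^2 .
$$
Given $Y\neq0$, the left side has mean at most $\|u_{>i}\|^2/Q$. By Markov's inequality, the event has probability at most $1/(Q(1-\gamma^2))$.

By a union bound, with probability at least $1-2N/(Q(1-\gamma^2))$, all simulated points $x_k$ and $\phi_k$ lie in the respective open sets. In that case, induction on $k$ shows that the real and simulated runs coincide. Regret is always nonnegative, so its expectation is at least
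$$
\Big(1-\frac{2N}{Q(1-\gamma^2)}\Big)\frac{L\gamma^2H^2}4\sum_{k=\kappa}^N(\gamma\rho)^{2k}.
$$
As $Q\to\infty$, then $N\to\infty$, and then $\gamma\to1$, this tends to $\frac{L\rho^{2\kappa}H^2}{4(1-\rho^2)}$. Suitable finite parameters, depending only on $\rho$ and $\kappa$, give the lemma. ∎

Put $\Lambda=L\rho^2/(1-\rho^2)$. A *filler* is a task of one round, with zero loss and a constant map equal to its comparator. We build three random streams, omitting any whose parameter $H$ is zero.

1. Use $\lfloor T/2\rfloor\ge T/3$ independent one-task segments with $H=\sigma$. Follow each by a filler with the opposite comparator. If $T$ is odd, add a filler with comparator $0$. Take $\psi_t\equiv\phi^*=0$. The expected TAR is at least $\Lambda\sigma^2/15$.
2. Use a one-task segment with $H=D$, followed by fillers with the same comparator $u$. Take $\psi_t\equiv\phi^*=u$. The expected TAR is at least $\Lambda D^2/(5T)$.
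3. Use a filler with comparator $0$, then a $\kappa$-task segment with $H^2=\kappa P$, and then fillers with comparator $u$. Take $\psi_t=\phi_t^*$, so that $\sigma_\psi=D_\psi=0$ and $P_\psi=P$. Since $\rho^2\ge1-1/\kappa$, we have $\rho^{2(\kappa-1)}\ge1/3$. The expected TAR is at least $\Lambda\kappa P/(15T)$.

Every realization meets the constraints of the theorem. The largest of the three bounds is at least $\frac{\Lambda}{35}\big(\sigma^2+(D^2+\kappa P)/T\big)$. By averaging, some realization of the corresponding stream has at least this expected TAR.

In the first two streams, each segment is a single task and is independent of all earlier comparators. Revealing the comparators at the ends of tasks therefore does not affect these two bounds. ∎

## C Proofs of Propositions 4.5 and 4.6

**Proof of Proposition 4.5.** Identify the plane with $\mathbb C$. Give each task $K$ rounds and the comparator $\phi_t^*=(-1)^t$. Use
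$$
U_r(x)=u_r+\rho e^{i\omega}(x-u_r),\qquad f_r(x)=\tfrac L2|x-u_r|^2 .
$$
Within a task, each round multiplies the error $x_r-u_r$ by $\mu=1-\eta+\eta\rho e^{i\omega}$. Suppose that $\mu^K=-\beta$ with $\beta\in(0,1)$. Write the error at the start of task $t$ as $-\phi_t^*b_t$. Then $b_1=1$ and $b_{t+1}=2+\beta b_t$, so $b_t\to2/(1-\beta)$. Hence
$$
\lim_{T\to\infty}\mathbf R_{\rm avg}=\frac{2L\rho^2}{(1-\beta)^2}\sum_{k=0}^{K-1}|\mu|^{2k}.\tag{12}
$$
For $\eta=1$, the choice $\omega=\pi$ and $K=1$ gives the second claim.

For general $\eta$, put $\varepsilon=1-\rho^2$ and $K=\lceil2\pi/(\eta\sqrt\varepsilon)\rceil\le7/(\eta\sqrt\varepsilon)$. At $\omega=\sqrt\varepsilon$ we have $\arg\mu\ge\operatorname{Im}\mu\ge\eta\sqrt\varepsilon/2\ge\pi/K$. By continuity, some $\omega\in(0,\sqrt\varepsilon]$ gives $\arg\mu=\pi/K$. For this $\omega$,
$$
1-|\mu|^2=\eta\varepsilon+\eta(1-\eta)|1-\rho e^{i\omega}|^2\le\eta\big(\varepsilon+(1-\rho)^2+\omega^2\big)\le3\eta\varepsilon .
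$$
Thus $1-\beta\le1-\beta^2\le3K\eta\varepsilon\le21\sqrt\varepsilon\le1/2$. The sum in (12) is at least $K\beta^2\ge\pi/\sqrt\varepsilon$. The limit is therefore at least $\frac{2\pi\rho^2}{441}L\varepsilon^{-3/2}\ge L\varepsilon^{-3/2}/100$. ∎

**Proof of Proposition 4.6.** Lemmas A.2–A.4 and inequality (11) use $u_r$ only through Assumption 4.1 and admissibility. They therefore hold with $u_r+\zeta_r$ in place of $u_r$, where $\zeta_r=0$ on appended rounds.

Keep the centers $c_j$ of Appendix A.3, and add $\big(\sum_{r=r_j}^{r_{j+1}}\|\zeta_r\|^2\big)^{1/2}$ to $v_j$. Condition (A1) follows from the triangle inequality. For (A2), apply (6) to single rounds and use the Cauchy–Schwarz inequality:
$$
\sum_{r\in B}\lambda_r\langle g_r,\zeta_r\rangle\le\tfrac72\Delta\Big(\sum_{r\in B}\|\zeta_r\|^2\Big)^{1/2}.
$$
Let $Z=\sum_r\|\zeta_r\|^2$. In (11), the quantity $\|v\|_2$ grows by at most $\sqrt{2Z}$, and $h_1$ grows by at most $\sqrt Z$. Finally, smoothness and the modified Assumption 4.1 give
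$$
f_r(\phi_r)-f_r(u_r)\le L\rho^2\|x_r-u_r-\zeta_r\|^2+L\|\zeta_r\|^2 .
$$
Summing over $r$ and applying (11) proves the proposition. ∎
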